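\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}

\def\Si{\Sigma}
\def\Om{\Omega}
\def\de{\delta}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\Fc{{\cal F}}
\def\Gc{{\cal G}}
\def\Nc{{\cal N}}
\def\Wc{{\cal W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\qed}{\hfill\hbox{\rule{7pt}{7pt}}}

\begin{document}

\title{Minimax estimation of a high-dimensional covariance matrix with the Stein loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax estimation of a $p\times p$ normal covariance matrix $\Si$ under the Stein loss is studied for a sample of size $n<p$.
Every estimator is shown to have unbounded risk, so the parameter is restricted by the scale-free bound $(\tr\Si)(\tr\Si^{-1})\leq Kp^2$.
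For fixed $K$ and all $n\leq p/2$, the minimax risk, which is of order $p$, is found in closed form up to an error of order $1/p$.
It is attained to this accuracy by an estimator with only two distinct eigenvalues.
A generalized Bayes estimator is proved to be exactly minimax for every sufficiently large $p$, in an explicit range of $n/p$.
The least favorable matrices are spherical except for one small eigenvalue.

\par\vspace{4mm}\noindent
{\it AMS 2020 subject classifications:} Primary 62H12; secondary 62C20, 62C10.

\par\vspace{2mm}\noindent
{\it Key words and phrases:} Condition number, generalized Bayes estimator, least favorable prior, minimaxity, pseudo Wishart distribution, restricted parameter space.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks what a minimax estimator of a normal covariance matrix looks like when there are fewer observations than variables.
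Let the columns of a $p\times n$ matrix $X$ be independent $\Nc_p(0,\Si)$ vectors, where $p>n$ and $\Si$ is positive definite, and put $S=XX^t$.
An estimator $\de$ is any function of $X$ with positive definite values.
It is assessed by the Stein loss
\begin{equation}\label{eqn:loss}
L(\de,\Si)=\tr\Si^{-1}\de-\log\det(\Si^{-1}\de)-p
\end{equation}
and the risk $R(\de,\Si)=E[L(\de,\Si)]$.

\medskip
For $n\geq p$, minimaxity is the starting point of the theory.
James and Stein (1961) found a minimax estimator with constant risk, and Dey and Srinivasan (1985), among others, gave orthogonally invariant improvements.
Tsukuma and Kubokawa (2015) constructed a least favorable sequence of priors.
They and Marchand and Strawderman (2012) also described restrictions on $\Si$ that leave the minimax risk unchanged.

\medskip
For $p>n$, the available results are of other kinds.
Tsukuma (2016) derived a full-rank empirical Bayes estimator, improved on it under (\ref{eqn:loss}), and noted the difficulty of tuning the eigenvalue assigned to the null space of $S$.
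Dominance results for rank-deficient estimators are given in that paper, in Tsukuma and Kubokawa (2016) and in Haddouche and Lu (2021).
Ledoit and Wolf (2018) obtained asymptotically optimal nonlinear shrinkage when the spectrum of $\Si$ stays in a compact subset of $(0,\infty)$, and Donoho et al.\ (2018) treated spiked models.
Besson (2025) examined by simulation how the risks of several estimators depend on the conditioning of $\Si$.
None of these works gives a minimax risk or a minimax estimator for (\ref{eqn:loss}) with $p>n$.

\medskip
Section \ref{sec:risk} first shows that every estimator has unbounded risk, so that a restriction is necessary.
We use
$$
\Fc_K=\{\Si:\kappa(\Si)\leq K\},\qquad \kappa(\Si)=\frac{\tr\Si}{p}\cdot\frac{\tr\Si^{-1}}{p},\qquad K>1,
$$
and write $M_K=\inf_\de\sup_{\Si\in\Fc_K}R(\de,\Si)$.
The index $\kappa$ arises naturally: adding a multiple of $(\tr S)I_p$ to an estimator adds a multiple of $\kappa(\Si)$ to $E[\tr\Si^{-1}\de]$.
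The restriction says nothing about the scale or the eigenvectors of $\Si$, and it permits ratios of eigenvalues that grow with $p$.
The three spectra simulated by Tsukuma (2016) have $\kappa$ about $1$, $1.5$ and $4.6$.
Proposition \ref{prp:value} states that $M_K=\Lambda+O(1/p)$ for fixed $K$, uniformly over a range of $n$ that contains $1\leq n\leq p/2$, where
\begin{equation}\label{eqn:Lambda}
\Lambda=(p-n)\log\frac{pK-n}{p-n}-\log\{p(K-1)\}+1+\frac{1}{n}+\frac{n^2(K-1)}{(p-n)(pK-n)}.
\end{equation}

\medskip
Section \ref{sec:exact} contains the main result, Proposition \ref{prp:minimax}.
It gives an explicit estimator whose maximum risk equals $M_K$ exactly, once $p$ exceeds a constant.
For instance, it applies whenever $p-n\geq n(K-1)/\log K$, and to all $n\leq p/2$ if $K\leq2$.
The least favorable matrices have $p-1$ equal eigenvalues and one that is smaller by a factor of order $p$.
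The corresponding eigenvector lies almost in the null space of $S$, where it cannot be located, and so all $p-n$ eigenvalues assigned to that space must be lowered.
Least favorable priors on the boundary are familiar for small parameter spaces (Casella and Strawderman, 1981; DasGupta, 1985).
Here $\Fc_K$ is not small, its minimax risk being of order $p$, and the proof does not rely on convexity of the risk function.
Section \ref{sec:remarks} discusses the scope of the results.

\section{The minimax risk}
\label{sec:risk}

\subsection{Preliminaries}
\label{subsec:pre}

Put $d=p-n$, $m=p-1$ and $\Om=\Si^{-1}$.
Write $S=\sum_{i=1}^n\ell_ih_ih_i^t$ with $\ell_1>\cdots>\ell_n>0$ and orthonormal $h_i$, so that the Moore-Penrose inverse satisfies $\tr S^+=\sum_i\ell_i^{-1}$.
Define
$$
P=\sum_{i=1}^nh_ih_i^t,\quad Q=I_p-P,\quad v=\frac{\tr S}{np},\quad w_i=h_i^t\Om h_i,\quad w_0=\frac{\tr\Om Q}{d}.
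$$
An estimator $\de=\sum_{i=1}^n\phi_ih_ih_i^t+\phi_0Q$ has the loss
\begin{equation}\label{eqn:split}
L(\de,\Si)=\sum_{i=1}^n(\phi_iw_i-\log\phi_i)+d(\phi_0w_0-\log\phi_0)+\log\det\Si-p.
\end{equation}
The Bayes estimator is $E[\Om|X]^{-1}$, and its Bayes risk is $E[\log\det E[\Om|X]-\log\det\Om]$.
If the prior is orthogonally invariant, the posterior is invariant under the orthogonal matrices commuting with $S$.
Hence
\begin{equation}\label{eqn:post}
E[\Om|X]=\sum_{i=1}^nb_ih_ih_i^t+b_0Q,\qquad b_i=E[w_i|X]\quad(i=0,\ldots,n).
\end{equation}

\medskip
Let $s>0$ solve $(p+s)\{m+1/(1+s)\}=p^2K$, that is, $s^2/(1+s)=p^2(K-1)/m$.
With $s_0=p(K-1)$ we have $s>s_0$ and, for fixed $K$,
\begin{equation}\label{eqn:s}
s=s_0+K+O(1/p).
\end{equation}
Put $\ep_*=1/(1+s)$ and $\Si_*=\diag(1,\ldots,1,\ep_*)$, so that $\kappa(\Si_*)=K$.
Let $\Gc_K\subset\Fc_K$ consist of the rotations and positive multiples of $\Si_*$, namely the matrices with
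\begin{equation}\label{eqn:orbit}
\Om=\tau(I_p+suu^t),\qquad \tau>0,\quad u^tu=1.
\end{equation}
In all our priors, $u$ is uniform on the sphere and independent of $\tau$.
We write $u_i=h_i^tu$.

\medskip
Three known facts are collected below.
The first is a case of the Stein identity in Kubokawa and Srivastava (2008, Lemma A.1) and Tsukuma (2016, Lemma 2.3 of the arXiv version).
The second is in Halko et al.\ (2011, Proposition 10.4), and the third is a standard bound on the digamma function $\psi$.

\begin{lem}\label{lem:known}
{\rm(1)} For $d\geq2$ and $\phi=1$, $\tr S$ or $1/\tr S^+$,
$$
E[\phi\tr\Om P]=E\bigg[(d-1)\phi\tr S^++2\sum_{i=1}^n\frac{\partial\phi}{\partial\ell_i}\bigg].
$$
{\rm(2)} If $\mu$ is the least eigenvalue of a $\Wc_n(j,I_n)$ matrix with $j\geq n+4$, then
$\Pr\{\mu^{-1/2}\geq ex\sqrt{j}/(j-n+1)\}\leq x^{-(j-n+1)}$ for $x\geq1$.

\noindent
{\rm(3)} For a gamma variable $Y$ with shape $k>0$, the quantity $\log E[Y]-E[\log Y]=\log k-\psi(k)$ lies between $1/(2k)$ and $1/(2k)+1/(12k^2)$.
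\end{lem}

\subsection{The need for a restriction}
\label{subsec:need}

As $K$ increases, the minimax risk grows at most logarithmically, but the maximum risk of any one estimator grows at least linearly.

\begin{prp}\label{prp:need}
Fix $p>n$.
Then $M_K-d\log K$ is bounded above in $K$, whereas every estimator $\de$ satisfies
$$
\liminf_{K\to\infty}\frac1K\sup_{\Si\in\Fc_K}R(\de,\Si)>0.
$$
\end{prp}

{\bf Proof.}\ \
For $\de=S/p+vI_p/K$ and $\Si\in\Fc_K$ we have $E[\tr\Om\de]\leq n+p$.
Since $v\geq\det(X^tX/p)^{1/n}$, we also have $\det\de\geq K^{-d}\det(X^tX/p)^{p/n}$.
Take $\Si$ diagonal and retain the $n$ rows of $X$ with the largest variances.
This gives $\det X^tX\geq(\det\Si)^{n/p}(\det Z)^2$ for an $n\times n$ standard normal matrix $Z$, and the first assertion follows.

\medskip
Now let $\de$ be arbitrary, with least eigenvalue $\mu(X)>0$.
Because $x-1-\log x\geq x/2-1$, its loss at (\ref{eqn:orbit}) with $\tau=1$ is at least $s\mu(X)/2-p$.
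Averaging over $u$ bounds the maximum risk below by $(s/2)E_{I_p}[\mu(X)f_s(X)]-p$, where
$$
f_s(X)=(1+s)^{n/2}\int\exp\Big(-\frac s2\sum_{i=1}^n\ell_iu_i^2\Big)du.
$$
For fixed $X$, the density of $(u_1,\ldots,u_n)$ is positive and continuous at the origin, so $\liminf_{s\to\infty}f_s(X)>0$.
Fatou's lemma and $s>p(K-1)$ give the second assertion.
\qed

\subsection{Basic inequalities}
\label{subsec:basic}

Define
$$
\la=\frac{d}{pK-n},\qquad \nu=n(1-\la)=\frac{np(K-1)}{pK-n},
$$
and note that $\la pK+\nu=p$.
From now on we fix $K>1$ and $\eta\in(0,1)$ and assume
\begin{equation}\label{eqn:C1}
\nu\leq(1-\eta)d.
\end{equation}
This holds with $\eta=1/(2K)$ for all $n\leq p/2$.
For a fixed ratio $y=n/p$, it holds with some $\eta$ if and only if $K(2y-1)<y^2$.

\medskip
Positive constants $c$ and $C$, which may vary from line to line, and the constants in $O(\cdot)$ depend only on $K$ and $\eta$.
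We always suppose that $p$ exceeds such a constant.
Since $\nu\geq n(K-1)/K$, condition (\ref{eqn:C1}) implies $d\geq cp$ and $\la\geq c$.
We write $Y=O_*(a)$ if $(E|Y|^k)^{1/k}\leq C_ka$ for each fixed $k$ and all large $p$.
Such bounds can be multiplied, by H\"older's inequality, and only finitely many $k$ are used.

\medskip
The estimators to be proposed are equivariant under rotations and changes of scale.
To evaluate their risks on $\Fc_K$ we may therefore take
$$
\Si=\diag(\Si_1,\ep),\quad \Si_1=\diag(\sigma_1,\ldots,\sigma_m),\quad \sigma_1\geq\cdots\geq\sigma_m\geq\ep,\quad \tr\Si_1=m.
$$
Then $\ep\leq1$ and $\tr\Om\leq2Kp$.
The departure of $\Si$ from $\Si_*$ is measured by
$$
D=-\log\det\Si_1=\sum_{i=1}^m(\sigma_i-1-\log\sigma_i),\qquad J=p\{K-\kappa(\Si)\}.
$$
Both are nonnegative, and both vanish only at $\Si_*$.
Let $X_1$ consist of the first $m$ rows of $X$, write the last row as $\sqrt\ep\,z^t$, and put $W=X_1^tX_1$.
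Since $X^tX=W+\ep zz^t$, the last diagonal element of $P$ is
\begin{equation}\label{eqn:Ppp}
P_{pp}=\frac{\ep\xi}{1+\ep\xi},\qquad \xi=z^tW^{-1}z.
\end{equation}
When $\Si_1=I_m$, $\xi$ is distributed as a ratio $\chi^2_n/\chi^2_d$ of independent variables.

\begin{lem}\label{lem:basic}
The following hold uniformly over $\Fc_K$:

{\rm(1)} $v$, $1/v$ and $p/\ell_n$ are $O_*(1)$;

{\rm(2)} $E[\tr S^+]\leq E[\tr W^{-1}]\leq ne^{D/d}/(d-2)$;

{\rm(3)} $-pE[\log v]\leq1+1/n+3D/(4n)+C/p$.
\end{lem}

{\bf Proof.}\ \
(1) Minkowski's inequality gives $v=O_*(1)$.
For $j=n+\lceil d/2\rceil$, the bound $(p-j+1)/\sigma_j\leq2Kp$ yields $\sigma_j\geq c$.
Thus $X^tX$ is at least $c$ times a $\Wc_n(j,I_n)$ matrix, and Lemma \ref{lem:known}(2) gives $p/\ell_n=O_*(1)$.
Also $1/v\leq p/\ell_n$.

\medskip
(2) The first inequality follows from $X^tX\geq W$.
Write the first $n-1$ columns of $X_1$ as $\Si_1^{1/2}Z$, and let $(G,G_0)$ be an orthogonal matrix in which $G$ spans these columns.
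The matrix $V=Z(Z^tZ)^{-1/2}$ is a uniformly distributed $(n-1)$-frame.
By Jacobi's identity for complementary minors,
$$
\det(G_0^t\Si_1G_0)=\det\Si_1\det(G^t\Si_1^{-1}G)=e^{-D}/\det(V^t\Si_1V),
$$
where empty determinants equal one.
Let $\mu_1,\ldots,\mu_d$ be the eigenvalues of $G_0^t\Si_1G_0$, and let $\bar\mu$ be their geometric mean.
Given $Z$, the variable $1/(W^{-1})_{nn}$ is a sum of independent $\chi_1^2$ variables with weights $\mu_j$.
Therefore
$$
E[(W^{-1})_{nn}|Z]=\int_0^\infty\prod_{j=1}^d(1+2x\mu_j)^{-1/2}dx\leq\int_0^\infty(1+2x\bar\mu)^{-d/2}dx=\frac{1}{(d-2)\bar\mu}.
$$
By the Cauchy-Binet formula, $E[\det(V^t\Si_1V)]$ is the average of the products of $n-1$ of the $\sigma_i$.
Maclaurin's inequality bounds it by one.
Jensen's inequality then gives $E[1/\bar\mu]\leq e^{D/d}$, and (2) follows by symmetry among the columns.

\medskip
(3) Put $a_i=\sigma_i/m$, $q=\sum_{i=1}^ma_i^2$ and $Y=\tr W/(nm)$, so that $v\geq mY/p$.
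The function $a\mapsto a^{-1}\log(1+2xa/n)$ is convex.
Jensen's inequality with weights $a_i$ gives, for $x>0$,
$$
E[e^{-xY}]=\prod_{i=1}^m(1+2xa_i/n)^{-n/2}\leq(1+x/k)^{-k},\qquad k=\frac{n}{2q}.
$$
The right side is the Laplace transform of a gamma variable with shape $k$ and mean one.
From $-\log Y=\int_0^\infty(e^{-xY}-e^{-x})\,dx/x$ and Lemma \ref{lem:known}(3), we get $-E[\log Y]\leq(q+q^2/3)/n$.

Let $T=\frac12\sum_i|a_i-1/m|$.
Pinsker's inequality gives $T^2\leq D/(2m)$.
Treating the positive and the negative deviations separately, we find
$$
q-\frac1m=\sum_{i=1}^m\Big(a_i-\frac1m\Big)^2\leq T^2+\frac Tm\leq\frac{21}{20}T^2+\frac5{m^2}\leq\frac{21D}{40m}+\frac5{m^2}.
$$
Moreover $q^2\leq m^{-2}+(1+1/m)(q-1/m)$.
As $(4/3)(21/40)<3/4$, it follows that $p(q+q^2/3)\leq1+3D/4+C/p$.
Adding $p\log(p/m)=1+O(1/p)$ proves (3).
\qed

\medskip
Next put $\beta=\tr\Si_1^{-1}-m=\sum_{i=1}^m(\sigma_i-1)^2/\sigma_i$.
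From $x-1-\log x\geq(x-1)^2/\{2\max(1,x)\}$ and $p\kappa(\Si)\leq\tr\Om$ we obtain
\begin{equation}\label{eqn:beta}
\beta\leq2D/\sigma_m,\qquad s_0-J\leq1/\ep+\beta.
\end{equation}
If $D$ is bounded, the $\sigma_i$ are bounded away from zero and infinity, and then $\beta\leq CD$.

\begin{lem}\label{lem:eps}
For any $a>0$, with constants allowed to depend on $a$,
$$
\log\ep+\ep\leq-\log s_0+a(D+J)+C/p.
$$
\end{lem}

{\bf Proof.}\ \
If $J\geq s_0/2$, the claim follows for large $p$ from $\ep\leq1$.
Let $J<s_0/2$.
By (\ref{eqn:beta}), $s_0-J\leq(1+2D)/\ep$, and hence $\ep\leq2(1+2D)/s_0$.
Choose $D_0$ such that $1+2D\leq e^{aD/2}$ for $D\geq D_0$.
For $D<D_0$ we have $\beta\leq C$.
In both cases $s_0-J\leq e^{aD/2}/\ep+C$, so that
$$
\log\ep\leq aD/2-\log(s_0-J-C)\leq aD/2-\log s_0+C(1+J)/p.
$$
Adding the two bounds gives the claim.
\qed

\subsection{A lower bound from one small eigenvalue}
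\label{subsec:lower}

Under a prior of the form (\ref{eqn:orbit}), the density of $(u_1,\ldots,u_n)$ given $X$ and $\tau$ is proportional to
$$
\exp\Big(-\frac{\tau s}2\sum_{i=1}^n\ell_iu_i^2\Big)\Big(1-\sum_{i=1}^nu_i^2\Big)_+^{(d-2)/2}.
$$
The second factor is nonincreasing in each $|u_i|$.
Conditioning on the other coordinates shows that $\tau s\ell_iu_i^2$ is stochastically smaller than $\chi_1^2$.
With $g_i=su_i^2$, we thus have
\begin{equation}\label{eqn:gi}
E[\tau\ell_ig_i|X,\tau]\leq1,\qquad E[(\tau\ell_ig_i)^2|X,\tau]\leq3.
\end{equation}
Put $g=\sum_{i=1}^ng_i$.
Then $w_i=\tau(1+g_i)$ for $i\geq1$, and $w_0=\tau\{1+(s-g)/d\}$.
At every point of $\Gc_K$, $g$ has the law of $sP_{pp}$ under $\Si_*$, which is $\xi+O_*(1/p)$ by (\ref{eqn:Ppp}).
Hence
\begin{equation}\label{eqn:g}
E[g]=n/d+O(1/p),\qquad g=n/d+O_*(p^{-1/2}).
\end{equation}

\begin{prp}\label{prp:lower}
Under {\rm(\ref{eqn:C1})}, every estimator $\de$ satisfies $\sup_{\Si\in\Gc_K}R(\de,\Si)\geq\Lambda-C/p$.
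\end{prp}

{\bf Proof.}\ \
Take $\tau\sim\chi^2_2$.
Given $X$ and $u$, $\tau$ is a gamma variable with shape $k=np/2+1$.
In (\ref{eqn:post}), replace $\tau$ by $E[\tau|X,u]$ and then apply Jensen's inequality to each $\log b_i$.
The Bayes risk is thereby at least
$$
p\{\log k-\psi(k)\}+E\bigg[\sum_{i=1}^n\log(1+g_i)\bigg]+dE\Big[\log\Big(1+\frac{s-g}d\Big)\Big]-\log(1+s).
$$
The first term is at least $p/(np+2)\geq1/n-C/p$.
By (\ref{eqn:gi}) and Lemma \ref{lem:basic}(1), $E[\sum_ig_i^2]\leq Cn/p^2$, so the second term is at least $n/d-C/p$.
Since $0\leq g\leq s$,
$$
d\log\Big(1-\frac g{d+s}\Big)\geq-\frac{dg}{d+s-g}\geq-\frac{dg+g^2}{d+s}.
$$
Now $d+s=pK-n+K+O(1/p)$ by (\ref{eqn:s}), and so (\ref{eqn:g}) gives
\begin{equation}\label{eqn:w0}
dE\Big[\log\Big(1+\frac{s-g}d\Big)\Big]\geq-d\log\la+\la K-\frac{\la n}d-\frac Cp.
\end{equation}
Finally $\log(1+s)=\log s_0+O(1/p)$.
The result follows because $\la K=1-\nu/p$ and (\ref{eqn:Lambda}) can be written as
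\begin{equation}\label{eqn:Lambda2}
\Lambda=-d\log\la-\log s_0+1+\frac1n+\frac\nu d-\frac\nu p.
\end{equation}
\qed

\subsection{Estimators with two distinct eigenvalues}
\label{subsec:two}

Consider the two-level estimator and its version based on the trace alone,
$$
\de^{TL}=\frac{\nu}{d\tr S^+}P+\la vI_p,\qquad \de^{TR}=v(P+\la Q).
$$
The second will serve as an approximation in Section \ref{sec:exact}.
It requires the condition
\begin{equation}\label{eqn:C2}
\gamma\nu\leq(1-\eta)d,\qquad \gamma=\frac{K-1}{\log K},
\end{equation}
which implies (\ref{eqn:C1}) since $\gamma>1$.
Condition (\ref{eqn:C2}) holds with $\eta=1/(2K)$ if $d\geq\gamma n$, and with $\eta=0.03$ if $K\leq2$ and $n\leq p/2$.

\begin{lem}\label{lem:upper}
The inequality
$$
R(\de,\Si)\leq\Lambda-c(D+J)+C/p\qquad(\Si\in\Fc_K)
$$
holds for $\de^{TL}$ under {\rm(\ref{eqn:C1})} and for $\de^{TR}$ under {\rm(\ref{eqn:C2})}.
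\end{lem}

{\bf Proof.}\ \
Both estimators have the form $\de=(1-\la)\alpha P+\la vI_p$, with $\alpha=n/(d\tr S^+)$ and $\alpha=v$, respectively.
Concavity of the logarithm gives $\log\det\de\geq d\log\la+\nu\log\alpha+(p-\nu)\log v$.
Since $\la E[v]\tr\Om=p-\nu-\la J$, we obtain
\begin{equation}\label{eqn:up}
\begin{split}
R(\de,\Si)\leq{}&-d\log\la-\la J+\log\ep-D+(1-\la)\{E[\alpha\tr\Om P]-n\}\\
&-\nu E[\log\alpha]-(p-\nu)E[\log v].
\end{split}
\end{equation}

\medskip
Let $\alpha=n/(d\tr S^+)$.
As $\tr S\tr S^+\geq n^2$,
$$
0\leq\sum_{i=1}^n\frac{\partial\alpha}{\partial\ell_i}\leq\frac{n}{d\ell_n\tr S^+}\leq\frac{pv}{d\ell_n}=O_*(1/p).
$$
Lemma \ref{lem:known}(1) therefore gives $E[\alpha\tr\Om P]=n-n/d+O(1/p)$.
By Jensen's inequality and Lemma \ref{lem:basic}(2), $-\nu E[\log\alpha]\leq2\nu/d+\nu D/d+C/p$.

\medskip
Let $\alpha=v$.
The lengths of the rows of $X$ are independent of one another and of the directions of the rows.
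The statistic $v$ is an increasing function of the lengths alone, while $\tr S^+$ is decreasing in each length.
Harris's association inequality gives $E[v\tr S^+]\leq E[v]E[\tr S^+]$, and Lemma \ref{lem:known}(1) turns this into
$$
E[v\tr\Om P]\leq E[v]E[\tr\Om P]+2/p.
$$
We bound the product in two ways.
First, write $X=\Si^{1/2}Z$ and $V=Z(Z^tZ)^{-1/2}$.
Then $\tr\Om P=\tr(V^t\Si V)^{-1}\leq\tr V^t\Om V$, so the product is at most $nK$.
Second, by Lemmas \ref{lem:known}(1) and \ref{lem:basic}(2), it is at most $n\rho e^{D/d}$, where
$$
1\leq\rho=\frac{m+\ep}{p}\cdot\frac{d-1}{d-2}=1+\frac1d-\frac{1-\ep}p+O(p^{-2}).
$$
Since $\min(K,e^x)\leq1+\gamma x$ for $x\geq0$, we conclude that
$$
(1-\la)\{E[v\tr\Om P]-n\}\leq\frac\nu d-\frac\nu p+\ep+\frac{\rho\gamma\nu}dD+\frac Cp.
$$

\medskip
Insert these bounds and Lemma \ref{lem:basic}(3) into (\ref{eqn:up}), and use (\ref{eqn:Lambda2}).
This gives
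$$
R(\de,\Si)\leq\Lambda+(\log s_0+\log\ep+\ep)-\la J-\Big(1-\omega-\frac3{4n}\Big)D+\frac Cp,
$$
where $\omega=\nu/d$ for $\de^{TL}$ and $\omega=\rho\gamma\nu/d$ for $\de^{TR}$.
If $n\geq2/\eta$, then $\omega+3/(4n)\leq1-5\eta/8+C/p$.
If $n<2/\eta$, then $\omega+3/(4n)\leq3/4+C/p$.
The coefficients of $-D$ and $-J$ are thus at least some $2c>0$, and Lemma \ref{lem:eps} with $a=c$ finishes the proof.
\qed

\medskip
Proposition \ref{prp:lower} and Lemma \ref{lem:upper} together determine the minimax risk.

\begin{prp}\label{prp:value}
Let $K>1$ and $0<\eta<1$.
There are constants $p_0$ and $C$, depending only on $K$ and $\eta$, such that
$$
\Lambda-\frac Cp\leq M_K\leq\sup_{\Si\in\Fc_K}R(\de^{TL},\Si)\leq\Lambda+\frac Cp
$$
for all $p\geq p_0$ and all $n\geq1$ satisfying {\rm(\ref{eqn:C1})}.
\end{prp}

Thus no estimator, whatever shrinkage it applies to the individual sample eigenvalues, can reduce the maximum risk of $\de^{TL}$ by more than $O(1/p)$.

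\section{An exactly minimax estimator}
\label{sec:exact}

\subsection{A generalized Bayes estimator}
\label{subsec:GB}

Give $\tau$ in (\ref{eqn:orbit}) the improper prior $d\tau/\tau$.
Given $X$ and $u$, the variable $\tau(\tr S+su^tSu)$ is then $\chi^2_{np}$, and the generalized Bayes estimator $\de^{GB}$ is defined by
\begin{equation}\label{eqn:GB}
(\de^{GB})^{-1}=np\,\frac{\int(I_p+suu^t)(\tr S+su^tSu)^{-np/2-1}du}{\int(\tr S+su^tSu)^{-np/2}du},
\end{equation}
where the integrals extend over the unit sphere.
It is equivariant, so its risk is constant on $\Gc_K$.

\begin{lem}\label{lem:orbit}
Every estimator $\de$ satisfies $\sup_{\Si\in\Gc_K}R(\de,\Si)\geq R(\de^{GB},\Si_*)$.
\end{lem}

{\bf Proof.}\ \
Let $\de_a(S)$ be the Bayes estimator for $\tau\sim\chi^2_a$, $a>0$.
Its Bayes risk equals $E[L(\tau\de_a(S/\tau),\Si_*)]$, where $S\sim\Wc_p(n,\Si_*)$ is independent of $\tau$.
The matrix $\tau\de_a(S/\tau)$ is obtained from (\ref{eqn:GB}) on replacing $np$ by $np+a$ and $\tr S$ by $\tr S+\tau$.
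As $a\to0$, $\tau$ tends to zero in probability, so this matrix tends to $\de^{GB}$.
The loss is nonnegative, and Fatou's lemma shows that the lower limit of the Bayes risks is at least $R(\de^{GB},\Si_*)$.
\qed

\medskip
We now compare $\de^{GB}$ with $\de^{TR}$.
Let $\|\cdot\|$ denote the operator norm, and put $P_1=X_1W^{-1}X_1^t$.
Write the upper left $m\times m$ block of $\de^{GB}$ as
$$
\de^{GB}_{[11]}=\la I_m+(1-\la)P_1+F.
$$

\begin{lem}\label{lem:approx}
Assume {\rm(\ref{eqn:C1})}.

{\rm(1)} On $\Fc_K$, $L(\de^{GB},\Si)-L(\de^{TR},\Si)=O_*(1)$.

{\rm(2)} If moreover $D+J\leq C$, then $\ep=O(1/p)$, and the loss difference in {\rm(1)}, $\|F\|$ and $\de^{GB}_{pp}-\la$ are all $O_*(p^{-1/2})$.

{\rm(3)} Under $\Si_*$, the variance of $L(\de^{GB},\Si_*)$ is $O(1/n)$.
\end{lem}

{\bf Proof.}\ \
(1) Put $\bar\tau=E[\tau|X]$ and $\theta_i=E[\tau\ell_ig_i|X]$, which lies in $[0,1]$ by (\ref{eqn:gi}).
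The chi-square property above gives $\bar\tau\tr S+\sum_i\theta_i=np$, whence $1-1/p\leq\bar\tau v\leq1$.
In (\ref{eqn:post}) we have
$$
b_i=\bar\tau+\frac{\theta_i}{\ell_i}\quad(i\geq1),\qquad b_0=\bar\tau\Big(1+\frac sd\Big)-\frac1d\sum_{i=1}^n\frac{\theta_i}{\ell_i}\geq\bar\tau.
$$
By (\ref{eqn:s}) and Lemma \ref{lem:basic}(1), the numbers $x_i=vb_i$ $(i\geq1)$ and $x_0=\la vb_0$ satisfy $x_i\geq c$ and $\max_i|x_i-1|=O_*(1/p)$.
With $e_i=1/x_i-1$,
\begin{equation}\label{eqn:ei}
\de^{GB}=v\bigg\{\sum_{i=1}^n(1+e_i)h_ih_i^t+\la(1+e_0)Q\bigg\},\qquad\max_i|e_i|=O_*(1/p).
\end{equation}
Since $0\leq e_i-\log(1+e_i)\leq(x_i-1)^2/x_i$, it follows from (\ref{eqn:split}) that
\begin{equation}\label{eqn:diff}
L(\de^{GB},\Si)-L(\de^{TR},\Si)=\sum_{i=1}^ne_i(vw_i-1)+de_0(\la vw_0-1)+O_*(1/p).
\end{equation}
This is $O_*(1)$ because $\sum_{i=1}^nw_i+dw_0=\tr\Om\leq2Kp$.

\medskip
(2) Now $c\leq\sigma_i\leq C$ and $\sum_i(\sigma_i-1)^2\leq C$, and $\ep\leq C/p$ by (\ref{eqn:beta}).
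Also $\tr\Om=p(pK-J)/(m+\ep)=pK+O(1)$.
The statistic $v$ is an average of $np$ independent variables with bounded moments, and $E[v]=1+O(1/p)$.
Hence
\begin{equation}\label{eqn:v}
v=1+O_*((np)^{-1/2}).
\end{equation}
From (\ref{eqn:Ppp}) and $\Si_1\geq cI_m$ we get $P_{pp}/\ep=O_*(1)$.
Consequently
$$
\sum_{i=1}^n|w_i-1|\leq\sum_{j=1}^m|\sigma_j^{-1}-1|+P_{pp}/\ep=O_*(\sqrt p),
$$
and $dw_0=\tr\Om-\sum_{i=1}^nw_i=d/\la+O_*(\sqrt p)$.
Thus (\ref{eqn:diff}) is $O_*(p^{-1/2})$.

By (\ref{eqn:ei}) and (\ref{eqn:v}), $\|\de^{GB}-\la I_p-(1-\la)P\|=O_*(p^{-1/2})$.
The matrix $P_1-P_{[11]}=X_1\{W^{-1}-(X^tX)^{-1}\}X_1^t$ is positive semi-definite with trace $P_{pp}=O_*(1/p)$.
The assertions on $F$ and $\de^{GB}_{pp}$ follow.

\medskip
(3) Using $\la(p+s_0)+\nu=p$, we see that $L(\de^{TR},\Si_*)$ equals a constant plus
$$
p(v-1-\log v)+v\{\la(s-s_0)+(1-\la)g\}.
$$
The first term lies between $0$ and $p(v-1)^2/v=O_*(1/n)$.
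By (\ref{eqn:s}), (\ref{eqn:g}) and (\ref{eqn:v}), the second is a constant plus $O_*(p^{-1/2})$.
Combining this with (2) proves (3).
\qed

\subsection{Minimaxity results}
\label{subsec:minimax}

\begin{prp}\label{prp:minimax}
Let $K>1$ and $0<\eta<1$.
There is a constant $p_0$, depending only on $K$ and $\eta$, such that for all $p\geq p_0$ and all $n\geq1$ satisfying {\rm(\ref{eqn:C2})},
$$
R(\de^{GB},\Si)\leq M_K\qquad(\Si\in\Fc_K),
$$
with equality if and only if $\Si\in\Gc_K$.
Thus $\de^{GB}$ is minimax over $\Fc_K$.
Up to null sets, it is the only minimax estimator that is equivariant under rotations and changes of scale.
\end{prp}

Lemmas \ref{lem:upper} and \ref{lem:approx} confine the maximum of the risk to a small neighborhood of $\Si_*$.
To locate it exactly, we need error terms proportional to $D+J$.
The next lemma supplies them.
It uses the familiar second moment method for mixtures (see, for example, Cai and Ma, 2013).
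The identity (\ref{eqn:cauchy}) is a form of the Cauchy identity for zonal polynomials (see Takemura, 1984), of which we include a direct proof.

\begin{lem}\label{lem:chi}
Let $A$ be an $m\times m$ diagonal matrix with $\tr A=0$ and $\tr A^2\leq1/4$.
Let $Y$ have $k\leq m$ independent $\Nc_m(0,I_m-A)$ columns, and let $U$ be an independent, uniformly distributed orthogonal matrix.
Then the chi-square divergence of the law of $UY$ from the standard normal law is at most $(k/m)(\tr A^2)^2$.
\end{lem}

{\bf Proof.}\ \
For $A=\diag(a_i)$ and $B=\diag(a'_j)$ with entries in $(-1,1)$, we claim that
\begin{equation}\label{eqn:cauchy}
E[\det(I_m-AUBU^t)^{-m/2}]=\prod_{i,j}(1-a_ia'_j)^{-1/2}.
\end{equation}
Both sides are real analytic, so we may assume $B\geq0$.
The right side is $E[\exp(\frac12\tr AZBZ^t)]$ for an $m\times m$ standard normal matrix $Z$.
The matrices $ZBZ^t$ and $UB^{1/2}ZZ^tB^{1/2}U^t$ have the same law, since both are orthogonally invariant and their eigenvalues have the same law.
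Substituting the latter and integrating over $Z$ gives the left side.

\medskip
Under $\Nc_m(0,I_m)$, the product of the likelihood ratios of $\Nc_m(0,I_m-A_1)$ and $\Nc_m(0,I_m-A_2)$ has mean $\det(I_m-A_1A_2)^{-1/2}$.
One plus the divergence is therefore $E[\det(I_m-AUAU^t)^{-k/2}]$.
By Jensen's inequality and (\ref{eqn:cauchy}), this is at most
$$
\exp\bigg\{\frac km\sum_{j\geq2}\frac{(\tr A^j)^2}{2j}\bigg\}\leq\exp\Big\{\frac{k}{3m}(\tr A^2)^2\Big\}\leq1+\frac km(\tr A^2)^2.
$$
\qed

\medskip
{\bf Proof of Proposition \ref{prp:minimax}.}\ \
Let $\Si\in\Fc_K$ be normalized as in Subsection \ref{subsec:basic}, and suppose that
\begin{equation}\label{eqn:suppose}
R(\de^{GB},\Si)\geq R(\de^{GB},\Si_*).
\end{equation}
We show that $\Si=\Si_*$.
In view of Lemma \ref{lem:orbit}, this proves everything except uniqueness.

\medskip
The right side of (\ref{eqn:suppose}) is at least $\Lambda-C/p$ by Proposition \ref{prp:lower}.
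Lemmas \ref{lem:upper} and \ref{lem:approx}(1) then give $D+J\leq C$.
Repeating the argument with Lemma \ref{lem:approx}(2) gives $D+J\leq Cp^{-1/2}$.
Put $A=I_m-\Si_1$ and $\Delta=1/\ep-1/\ep_*$.
Then $\tr A=0$, both $\tr A^2$ and $\beta$ are at most $CD$, and Lemma \ref{lem:chi} is applicable.
Subtracting $p^2K=(m+\ep_*)(m+1/\ep_*)$ from $p^2\kappa(\Si)=(m+\ep)(m+\beta+1/\ep)$ yields
$$
-pJ=(m+\ep)(\beta+\Delta)-\ep\Delta(m\ep_*+1).
$$
As $\ep$ and $\ep_*$ are $O(1/p)$, it follows that
\begin{equation}\label{eqn:Delta}
|\Delta|\leq C(D+J),\qquad\beta+\Delta=-J+O((D+J)/p).
\end{equation}

\medskip
Write $R(\de^{GB},\Si)-R(\de^{GB},\Si_*)=T_1+T_2$, where
\begin{align*}
T_1&=E_\Si[L(\de^{GB},\Si_*)]-E_{\Si_*}[L(\de^{GB},\Si_*)],\\
T_2&=E_\Si[\tr(\Si_1^{-1}-I_m)\de^{GB}_{[11]}]+\Delta E_\Si[\de^{GB}_{pp}]-D+\log(\ep/\ep_*).
\end{align*}
The statistic $L(\de^{GB},\Si_*)$ is unchanged when $X_1$ is replaced by $UX_1$ with $U$ orthogonal.
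In computing $T_1$ we may thus rotate $X_1$ at random.
The last row of $X$ is independent of $X_1$, and $1-\ep/\ep_*=\ep\Delta$.
By Lemma \ref{lem:chi}, the chi-square divergence of the rotated law from the law under $\Si_*$ is at most
$$
\Big\{1+\frac nm(\tr A^2)^2\Big\}(1-\ep^2\Delta^2)^{-n/2}-1\leq\frac{Cn}p(D+J)^2.
$$
The Cauchy-Schwarz inequality and Lemma \ref{lem:approx}(3) give
\begin{equation}\label{eqn:T1}
|T_1|\leq Cp^{-1/2}(D+J).
\end{equation}

\medskip
We turn to $T_2$.
Lemma \ref{lem:known}(1) in dimension $m$ and Lemma \ref{lem:basic}(2) give
\begin{equation}\label{eqn:main}
\begin{split}
&E_\Si[\tr(\Si_1^{-1}-I_m)\{\la I_m+(1-\la)P_1\}]\\
&\qquad=\la\beta+(1-\la)\{(d-2)E_\Si[\tr W^{-1}]-n\}\leq\la\beta+\nu(e^{D/d}-1).
\end{split}
\end{equation}
To bound the contribution of $F$, write $\Si_1^{-1}-I_m=A+A^2\Si_1^{-1}$.
The second summand is positive semi-definite with trace $\beta$, so it contributes at most $\beta E_\Si\|F\|\leq Cp^{-1/2}D$.

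For the first summand, introduce $d-1$ further independent $\Nc_m(0,\Si_1)$ vectors $y_j$, and put
$$
f=\tr F-\frac1{d-1}\sum_{j=1}^{d-1}y_j^tFy_j.
$$
Then $E_\Si[f]=E_\Si[\tr AF]$.
Moreover $f$ is unchanged by a common rotation of the $n+d-1=m$ columns of $(X_1,y_1,\ldots,y_{d-1})$.
The matrix $\Si_0=\diag(I_m,\ep)$ belongs to $\Fc_K$, and its value of $D+J$ is at most $J+\beta$, so Lemma \ref{lem:approx}(2) applies to it.
Under $\Si_0$, with standard normal $y_j$, the statistic $f$ has mean zero and variance $2E_{\Si_0}[\tr F^2]/(d-1)\leq C/p$.
Lemma \ref{lem:chi} with $k=m$ and the Cauchy-Schwarz inequality now yield $|E_\Si[f]|\leq Cp^{-1/2}D$.
Hence
\begin{equation}\label{eqn:F}
|E_\Si[\tr(\Si_1^{-1}-I_m)F]|\leq Cp^{-1/2}D.
\end{equation}

\medskip
Finally, $E_\Si[\de^{GB}_{pp}]=\la+O(p^{-1/2})$ and $\log(\ep/\ep_*)\leq-\ep\Delta\leq C|\Delta|/p$.
Collecting (\ref{eqn:Delta})--(\ref{eqn:F}), we arrive at
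\begin{align*}
T_1+T_2&\leq\la(\beta+\Delta)+\nu(e^{D/d}-1)-D+Cp^{-1/2}(D+J)\\
&\leq-\la J-\eta D+Cp^{-1/2}(D+J).
\end{align*}
For large $p$ this contradicts (\ref{eqn:suppose}) unless $D=J=0$, that is, unless $\Si=\Si_*$.

\medskip
If another equivariant estimator were minimax, its average with $\de^{GB}$ would have constant risk on $\Gc_K$.
By strict convexity of the loss this risk would be less than $M_K$, contrary to Lemma \ref{lem:orbit}.
\qed

\medskip
The factor $\gamma$ in (\ref{eqn:C2}) cannot be removed.
The next proposition shows that, as $K\to\infty$, the critical value of $n/p$ for minimaxity of $\de^{GB}$ is asymptotic to $(\log K)/K$.

\begin{prp}\label{prp:not}
If {\rm(\ref{eqn:C1})} holds and $\gamma\nu\geq p$, then $\de^{GB}$ is not minimax for large $p$.
\end{prp}

{\bf Proof.}\ \
Take $\Si=\Si_*^{-1}$, for which $\kappa(\Si)=K$.
Then $\tr\Om P\geq n-1$ and $E[v]=1+s/p=K+O(1/p)$.
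By Jensen's inequality,
\begin{align*}
R(\de^{TR},\Si)&=-d\log\la-\nu+(1-\la)E[v\tr\Om P]-pE[\log v]+\log(1+s)\\
&\geq-d\log\la+(\gamma\nu-p)\log K+\log p-C\ \geq\ \Lambda+2\log p-C.
\end{align*}
By Lemma \ref{lem:approx}(1) and equivariance, the same bound holds for $\de^{GB}$.
It exceeds $M_K$ by Proposition \ref{prp:value}.
\qed

\section{Some remarks}
\label{sec:remarks}

The value $\Lambda$ gives a benchmark for existing estimators.
The shrinkage estimator $\de_p^{SH}(b)$ of Tsukuma (2016) has the form $S/p+\phi_0Q$.
At $\Si_*\leq I_p$ we have $E[\tr\Om S/p]=n$ and
$$
-E[\log\det(X^tX/p)]\geq\sum_{i=1}^n\log\frac p{p-i+1}\geq\frac{n(n-1)}{2p}.
$$
Minimizing (\ref{eqn:split}) over $\phi_0$ and using (\ref{eqn:w0}), we see that under (\ref{eqn:C1}) its maximum risk is at least $M_K+n^2/(2p)-C$.
This holds for every choice of the tuning function $b$.
When $n$ is proportional to $p$, tuning on the null space alone therefore leaves an excess of order $p$.

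\medskip
Both $\de^{TL}$ and $\de^{GB}$ require a value of $K$.
Proposition \ref{prp:need} shows that this is inherent in the problem: for given $n$ and $p$, no single estimator has maximum risk within a constant factor of $M_K$ for all $K$.
Of the two, $\de^{TL}$ is easier to compute, and it stays within $O(1/p)$ of the minimax risk even in the range of Proposition \ref{prp:not}.

\medskip
Three questions are left open.
We have not evaluated the constant $p_0$, so exact minimaxity of $\de^{GB}$ in small dimensions is not established.
We have not identified an exactly minimax estimator when (\ref{eqn:C1}) holds but (\ref{eqn:C2}) fails.
Finally, we have not determined the minimax risk when $y=n/p$ is so close to one that $K(2y-1)\geq y^2$.

\end{document}
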